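# A short proof of van Hee's theorem on the policy iteration method for the optimal stopping of a Markov chain

Claude

*Autonomous unpublished manuscript*

## 0. Summary

We consider the undiscounted stopping problem for a Markov chain with countably many states. Every stopped reward is supposed integrable, and either the cost is a charge or reward and cost are both nonnegative. Van Hee proved that, if an optimal stopping time exists, the returns produced by policy iteration converge to the value function, provided that one of them is nonnegative or dominates the return of never stopping.

We give a short, self-contained proof of this theorem. It needs only the Markov property, one exchange of stopping times and the convergence theorems for integrals. It also shows that the return of the initial rule need not dominate the reward.

## 1. Introduction

Let $X_0,X_1,\dots$ be a Markov chain on a countable set $S$ with transition matrix $P$, and let $\mathcal F_k:=\sigma(X_0,\dots,X_k)$. The symbols $\mathbb P_i$ and $\mathbb E_i$ refer to the start $X_0=i$. Stopping in state $i$ yields a real reward $r(i)$, and continuing costs a real amount $c(i)$. A stopping time $T$ may be infinite, in which case $r(X_T):=0$. Inequalities and limits of functions on $S$ are pointwise.

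The following two conditions are in force everywhere.

**Condition A.** $\mathbb E_i|r(X_T)|<\infty$ for every state $i$ and every stopping time $T$.

**Condition B.** Either $c$ is a *charge*, that is $\sum_{k\ge0}P^k|c|<\infty$, or $r\ge0$ and $c\ge0$.

Define the accumulated cost, the payoff, the expected return and the value function by

$$C_T:=\sum_{j<T}c(X_j),\qquad Y_T:=r(X_T)-C_T,\qquad v_T(i):=\mathbb E_iY_T,\qquad v:=\sup_Tv_T .$$

By A and B, the variable $Y_T^+\le|r(X_T)|+\sum_jc^-(X_j)$ is integrable. So expectations and conditional expectations of payoffs exist, with values in $[-\infty,\infty)$.

**Assumption C.** Some stopping time $T^*$ satisfies $v_{T^*}=v$.

These are the hypotheses of van Hee [11], whose main result is contained in theorem 2 below. His proof quotes three results from the theory of optimal stopping.

1.1. The value function solves $v=\max\{r,-c+Pv\}$.

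1.2. It is the least $c$-excessive majorant of $r$.

1.3. Under C, the entrance time of $\{v=r\}$ is optimal.

He then proves four lemmas on series of substochastic matrices, their finiteness and the improvement step. Finally he derives a functional equation for the limit of the returns, and identifies this limit by two separate arguments.

We neither use nor reprove 1.1–1.3, and we need no matrix series for the returns and no equation for their limit. Instead we follow one stopping time up to time $k$ and then switch to a stopping rule. Lemma 1 describes the effect of postponing the switch by one step, and it serves for both improvement and convergence. Assumption C enters through the single inequality 3.2.

The ingredients have precedents. Postponing a switch is the classical argument for Howard's improvement step [5], [1]. The comparison of policy iteration with successive approximations, which underlies our proof of theorem 2, is standard in discounted problems [9]. Inequality 3.2 is a form of the principle of optimality (compare [2]). The idea of controlling the improved rule by an optimal one is van Hee's. Our contribution is to obtain all of this control from 3.2, for an arbitrary optimal time, so that the general theory drops out.

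Later treatments work under other hypotheses. Kolodko and Schoenmakers [7] prove the inequality of lemma 2 for a finite horizon. Dekker, Laeven, Schoenmakers and Vellekoop [4] extend it to an infinite horizon under a moment bound on the supremum of the rewards. Christensen, Irle and Lemburg [3], extending Irle's forward algorithm [6], assume that the expected payoff is continuous along nondecreasing sequences of stopping times. Neither assumption follows from A, B and C: take simple symmetric random walk on $\{0,1,\dots\}$, absorbed at $0$, with $r(i)=i$ and $c=0$. Miclo and Villeneuve [8] avoid uniform integrability for discounted nonnegative rewards in continuous time. On an infinite state space, however, they define their iterates as limits of truncated expectations rather than as returns of stopping rules.

## 2. Some preparations

A *stopping rule* is a map $f:S\to\{0,1\}$, where $0$ stands for stopping and $1$ for continuing. Put

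$$T_f^k:=\inf\{j\ge k\mid f(X_j)=0\},\qquad T_f:=T_f^0,\qquad v_f:=v_{T_f}.$$

Then

2.1. $$\mathbb E_i[Y_{T_f^k}\mid\mathcal F_k]=v_f(X_k)-C_k,\qquad \mathbb E_i[Y_{T_f^{k+1}}\mid\mathcal F_k]=(-c+Pv_f)(X_k)-C_k .$$

The first formula is the Markov property. For $k=1$ it shows that $Pv_f^+<\infty$ and that $-c+Pv_f$ is the expected return of $T_f^1$. The second formula is then the Markov property again.

In particular, $v_f(i)$ equals $r(i)$ if $f(i)=0$, and $-c(i)+Pv_f(i)$ if $f(i)=1$. Hence

2.2. $$v_f\le u_f:=\max\{r,-c+Pv_f\}.$$

Fix a starting state $i$. For a stopping time $T$, and for $w=v_f$ or $w=u_f$, let

2.3. $$J_k(T,w):=\mathbb E_i\big[\,Y_T1_{\{T<k\}}+(w(X_k)-C_k)1_{\{T\ge k\}}\big].$$

This is the return when we obey $T$ before time $k$ and receive $w$ if we are still running at time $k$. By 2.1 the integrand has an integrable positive part. Clearly $J_0(T,w)=w(i)$, and $J_k(T,w)$ is nondecreasing in $w$.

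**Lemma 1.** For every stopping rule $f$, stopping time $T$ and $k\ge0$,

$$J_{k+1}(T,v_f)\le J_k(T,u_f).$$

Equality holds if $T$ is the entrance time of $\{u_f=r\}$.

*Proof.* Condition the integrand of $J_{k+1}(T,v_f)$ on $\mathcal F_k$. By 2.1 the result is

$$Y_T\ \text{ on }\{T<k\},\qquad r(X_k)-C_k\ \text{ on }\{T=k\},\qquad(-c+Pv_f)(X_k)-C_k\ \text{ on }\{T>k\}.$$

The last two expressions are at most $u_f(X_k)-C_k$. If $T$ is the entrance time of $\{u_f=r\}$, each equals this bound on its event. □

## 3. Policy iteration method

The *improved rule* $g$ of a stopping rule $f$ is given by

3.1. $$g(i)=0\iff r(i)\ge-c(i)+Pv_f(i).$$

Thus $T_g$ is the entrance time of $\{u_f=r\}$.

**Lemma 2.** Assume C. If $f$ is any stopping rule and $g$ is its improved rule, then $u_f\le v_g$.

*Proof.* Fix $i$. The payoff $Y_{T^*}$ is integrable, because its expectation is at least $r(i)$. We claim that for every $k$

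3.2. $$u_f(X_k)-C_k\le\mathbb E_i[Y_{T^*}\mid\mathcal F_k]\qquad\text{a.s. on }\{T^*\ge k\}.$$

Let $R:=k$ if $g(X_k)=0$, and $R:=T_f^{k+1}$ otherwise. By 2.1 the left side of 3.2 is $\mathbb E_i[Y_R\mid\mathcal F_k]$. Let $G\in\mathcal F_k$ be the part of $\{T^*\ge k\}$ on which 3.2 fails. Using $R$ on $G$ and $T^*$ elsewhere defines a stopping time, since both are at least $k$ on $G$. If $\mathbb P_i[G]>0$, its return exceeds that of $T^*$, which is impossible. This proves 3.2.

On $\{T^*=k\}$, inequality 3.2 reads $u_f(X_k)\le r(X_k)$, that is, $g(X_k)=0$. Hence $T_g\le T^*$ a.s.

By lemma 1 and 2.2,

$$J_k(T_g,u_f)=J_{k+1}(T_g,v_f)\le J_{k+1}(T_g,u_f).$$

We iterate this from $k=0$, and then apply 3.2 on the event $\{T_g\ge k\}\in\mathcal F_k$:

$$u_f(i)\le J_k(T_g,u_f)\le\mathbb E_i\big[\,Y_{T_g}1_{\{T_g<k\}}+Y_{T^*}1_{\{T_g\ge k\}}\big].$$

As $k\to\infty$ the last integrand tends a.s. to $Y_{T_g}$, because $T_g=\infty$ forces $T^*=\infty$. It is bounded above by the integrable variable $Y_{T_g}^++Y_{T^*}^+$. Fatou's lemma gives $u_f(i)\le v_g(i)$. □

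Now let $f_0$ be an arbitrary stopping rule, and let $f_{n+1}$ be the improved rule of $f_n$. Write $v_n:=v_{f_n}$ and $u_n:=u_{f_n}$. (In [11] it is required in addition that $v_0\ge r$.)

**Theorem 1.** Assume C. Then

1) $v_n\le u_n\le v_{n+1}$ for $n\ge0$, and $f_n\le f_{n+1}$ for $n\ge1$;

2) $f_n(i)<f_{n+1}(i)$ implies $v_n(i)<v_{n+1}(i)$.

*Proof.* The first two inequalities are 2.2 and lemma 2. They show that $u_n$ is nondecreasing in $n$, and hence so are the sets $\{f_{n+1}=1\}=\{u_n>r\}$. If $f_n(i)=0$ and $f_{n+1}(i)=1$, then $v_n(i)=r(i)<u_n(i)\le v_{n+1}(i)$. □

**Theorem 2.** Assume C, and suppose that for some $m$ either $v_m\ge0$ or $v_m\ge-\sum_{k\ge0}P^kc$. Then

1) $\lim_{n\to\infty}v_n=v$;

2) if $f_n=f_{n+1}$ for some $n$, then $v_n=v$.

*Proof.* By theorem 1 we may replace $m$ by $m+1$, and so suppose that $v_m\ge r$. If $c$ is not a charge, condition B now gives $v_m\ge0$. Thus either $v_m^-=0$, or $c$ is a charge and $P^kv_m^-\le\sum_{j\ge k}P^j|c|$. In both cases $P^kv_m^-\to0$.

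Fix a state $i$ and any stopping time $T$. Lemma 1 and the inequality $u_n\le v_{n+1}$ give $J_{k+1}(T,v_n)\le J_k(T,v_{n+1})$ for all $k$ and $n$. Repeated use of this yields

$$v_{m+k}(i)=J_0(T,v_{m+k})\ \ge\ J_k(T,v_m)\ \ge\ \mathbb E_i[r(X_T)1_{\{T<k\}}]-\mathbb E_iC_{T\wedge k}-P^kv_m^-(i).$$

Let $k\to\infty$. The first term on the right tends to $\mathbb E_ir(X_T)$, by A and dominated convergence. Also $\mathbb E_iC_{T\wedge k}\to\mathbb E_iC_T$, by B and dominated or monotone convergence. Hence $\lim_nv_n(i)\ge v_T(i)$. Since $T$ is arbitrary and $v_n\le v$, assertion 1 follows.

If $f_n=f_{n+1}$, the sequence of rules is constant from $n$ on, so assertion 2 follows from assertion 1. □

**Corollary.** Assume C. Then $v_n\to v$ in each of the following cases.

1) $r\ge0$ and $f_0$ is arbitrary, for then $v_1\ge r\ge0$.

2) $c$ is a charge and $f_0\equiv1$, for then $v_0=-\sum_kP^kc$.

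**Counterexamples.** In all three examples $c=0$ and $r$ is bounded, so A and B hold. The last two are simpler counterparts of examples in [11].

1) Theorem 1 of [11] states $f_n\le f_{n+1}$ without excluding $n=0$, although its proof treats only $n\ge1$. The exclusion is needed. With one state, $r=0$ and $f_0=1$, assumption C holds and $v_0=r$, but $f_1=0$. In general, 3.1 shows that $f_0\le f_1$ holds exactly when $v_0>r$ on $\{f_0=1\}$.

2) The lower bound in theorem 2 cannot be omitted. With one state, $r=-1$ and $f_0=0$, we get $v_n=-1$ for all $n$. Never stopping is optimal and has return $0$.

3) Assumption C cannot be omitted. Let $S=\{1,2,\dots\}$, $P(i,i+1)=1$, $r(i)=1-1/i$ and $f_0\equiv0$. The returns alternate between $r$ and $0$, whereas $v\equiv1$.

## 4. An application

We close with the random walk studied in [11]. Let $S=\mathbb Z$ and suppose the following.

4.1. $P(i,j)=0$ for $|i-j|>1$.

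4.2. $0\le r\le M$ and $c\ge\delta>0$.

4.3. $H:=\{r<-c+Pr\}$ is a nonempty finite interval.

Conditions A and B follow from 4.2. For C we quote, in this section only, the classical fact that an optimal stopping time exists when $r$ is bounded and $\inf c>0$ (see [10]). The argument below is a variant of van Hee's proof of finite termination, with a count of the steps.

**Lemma 3.** Assume 4.1–4.3 and let $f_0\equiv0$. Then $f_n$ is optimal for some $n\le2M/\delta$.

*Proof.* The sets $D_n:=\{f_n=1\}$ are nondecreasing by theorem 1, with $D_0=\emptyset$ and $D_1=H$. Let $n\ge1$, and let $i$ be neither in $D_n$ nor adjacent to it. Then $Pv_n(i)=Pr(i)$ and $i\notin H$, so $i\notin D_{n+1}$. By induction, every $D_n$ is a finite interval.

From a middle point $i$ of $D_n$, the walk needs at least $|D_n|/2$ steps to leave it. Therefore $0\le v_n(i)\le M-\delta|D_n|/2$, so that $|D_n|\le2M/\delta$. Hence $D_n=D_{n+1}$ for some $n\le2M/\delta$, and theorem 2 applies. □

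## Literature

[1] BLACKWELL, D.; Discrete dynamic programming. Ann. Math. Statist. 33 (1962), 719–726.

[2] CHOW, Y.S., ROBBINS, H., SIEGMUND, D.; Great expectations: the theory of optimal stopping. Houghton Mifflin (1971).

[3] CHRISTENSEN, S., IRLE, A., LEMBURG, J.P.; Flexible forward improvement iteration for infinite time horizon Markovian optimal stopping problems. arXiv:2111.13443.

[4] DEKKER, J.A., LAEVEN, R.J.A., SCHOENMAKERS, J.G.M., VELLEKOOP, M.H.; Optimal stopping with randomly arriving stopping opportunities. arXiv:2311.11098.

[5] HOWARD, R.A.; Dynamic programming and Markov processes. Technology Press (1960).

[6] IRLE, A.; A forward algorithm for solving optimal stopping problems. J. Appl. Probab. 43 (2006), 102–113.

[7] KOLODKO, A., SCHOENMAKERS, J.; Iterative construction of the optimal Bermudan stopping time. Finance Stoch. 10 (2006), 27–49.

[8] MICLO, L., VILLENEUVE, S.; On a monotone dynamic approach to optimal stopping problems for continuous-time Markov chains. arXiv:1904.10685. See also J. Appl. Probab. 58 (2021), 1043–1063.

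[9] PUTERMAN, M.L.; Markov decision processes: discrete stochastic dynamic programming. Wiley (1994), section 6.4.

[10] ROSS, S.; Applied probability models with optimization applications. Holden-Day (1970).

[11] VAN HEE, K.M.; The policy iteration method for the optimal stopping of a Markov chain with an application.
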